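# How Bad Is the Worst Permutation? Perceptron Mistake Bounds That Are Tight on Every Sample Set

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how large the *worst-permutation mistake bound* $M$ of Perceptron is on a *given* sample set. Tao and Lu introduced $M$ to control online-to-batch conversion on non-i.i.d. samples. The familiar hinge-loss analysis bounds it from above, and we supply matching lower bounds.

For Perceptron with update threshold $\theta>0$, let $\rho=2+1/\theta$. On every sample set, separable or not, the best hinge bound is at most $3\rho M$. It is also at most $\rho(M+d)$ in dimension $d$, where the factor $\rho$ is optimal. All but an $e^{-\Omega(\sqrt M)}$ fraction of the permutations cause $\Omega(M/\rho^2)$ mistakes, and neither $\sqrt M$ nor $\rho^2$ can be improved. As $\theta\to0$, the best polynomial-time approximation ratio for $M$ is $\Theta(\rho)$, unless NP $\subseteq$ BPP.

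For the classical threshold $\theta=0$, approximating $M$ on $n$ samples within $n^{1-\epsilon}$ is NP-hard. Nevertheless, $M/n$ converges to the minimum hinge risk whenever the samples, however dependent, are representative of a distribution with a density.

## CCS CONCEPTS

• **Theory of computation → Machine learning theory**.

## KEYWORDS

Perceptron; Mistake Bounds; Random Order; Online-to-Batch Conversion

## 1 INTRODUCTION

The number of mistakes made by an online learner depends on which samples it receives and on the order in which they arrive. A mistake bound usually describes the samples, through a margin or a loss, and holds for all orders. Such a bound is called tight if *some* sample set attains it. This says little to a user who holds one particular training set.

Tao and Lu [18] isolated the quantity that matters to such a user. The *worst-permutation (WP) mistake bound* $M$ is the largest number of mistakes that the learner makes on any ordering of the given set. Their Algorithm I turns an online learner into a batch learner with at most $M$ training errors, without any independence assumption. Their main example is Perceptron, for which they estimate $M$ by a hinge-loss bound.

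How much does that estimate give away? A lower bound on $M$ requires a bad ordering of an *arbitrary* sample set. The adversary cannot design the points, and cannot present a point twice. Moreover, every mistake it provokes teaches the learner something about the points that remain.

We show that a positive update threshold makes the estimate accurate up to a constant on every sample set. For the common threshold 1, the constant is at most 6, and it drops to the optimal value 3 once $M$ dominates the dimension. The worst permutation is not even special, because almost every permutation is within a constant factor of it. Both statements fail at threshold 0, where computing $M$ is as hard as finding a maximum independent set. On large samples from a distribution with a density, however, we determine $M$ to first order for every threshold, including 0.

Section 2 defines the problem, and Section 3 discusses earlier work. Section 4 gives a dimension-free lower bound, which Section 5 sharpens. Section 6 treats random permutations. Section 7 proves hardness and shows how a conversion can do without $M$. Section 8 concludes.

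## 2 PROBLEM FORMALIZATION

### 2.1 Perceptron and its runs

Let $S$ be a multi-set of $n\ge1$ samples $(x_i,y_i)$, where $x_i\in\mathbb R^d$, $|x_i|\le1$, and $y_i\in\{-1,1\}$. We identify a sample with the vector $z_i=y_ix_i$.

*Perceptron with threshold* $\theta\ge0$ starts from $w=0$. It makes a *mistake* on $z$ if $w\cdot z\le\theta$, in which case it adds $z$ to $w$. Throughout,
$$c=1+2\theta,\qquad \rho=c/\theta=2+1/\theta\quad(\text{for }\theta>0).$$

**Definition 1.** *Let $M_\Pi$ be the number of mistakes on a permutation $\Pi$ of $S$. The **WP mistake bound** [18] is $M=\max_\Pi M_\Pi$. We write $\overline M$ for the average of $M_\Pi$ over all permutations.*

A *run* is a sequence of samples, none used twice, on which Perceptron errs at every step. Equal vectors with different indices count as different samples. The mistakes on a permutation form a run, and every run extends to a permutation. Hence $M$ is the length of a longest run. A run is *maximal in* $T\subseteq S$ if it uses only samples of $T$ and no other sample of $T$ can extend it.

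Call $\theta-w\cdot z\ge0$ the *deficit* of a mistake. Expanding $|w+z|^2$ at each step shows that a run of length $t$, with final vector $w$ and total deficit $H$, satisfies
$$|w|^2+2H\le ct.\tag{1}$$

### 2.2 The hinge bound

For $\alpha\in[0,1]^n$, write $\sigma(\alpha)=\sum_i\alpha_iz_i$. For $T\subseteq S$, write $\sigma(T)=\sum_{z\in T}z$. The *hinge loss* of $u\in\mathbb R^d$ is $L(u)=\sum_i(1-u\cdot z_i)_+$, and $L^*=\min_uL(u)$.

**Definition 2.** *A vector $\alpha\in[0,1]^n$ is **feasible** if $|\sigma(\alpha)|^2\le c\sum_i\alpha_i$. The **hinge bound** $U$ is the maximum of $\sum_i\alpha_i$ over feasible $\alpha$.*

The next lemma restates the standard analysis of Perceptron and explains the name.

**Lemma 1.** *$M\le U$. Moreover, $U$ is the largest $t\ge0$ such that*
$$t\le L(u)+|u|\sqrt{ct}\quad\text{for all }u.\tag{2}$$

*Proof.* By (1), the indicator vector of a run is feasible, so $M\le U$. Since $L(u)=\max_\alpha(\sum_i\alpha_i-u\cdot\sigma(\alpha))$, the minimax theorem gives, for every $R\ge0$,
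$$\inf_u\big(L(u)+R|u|\big)=\max\Big\{\sum_i\alpha_i:\alpha\in[0,1]^n,\ |\sigma(\alpha)|\le R\Big\}.\tag{3}$$
Thus (2) holds exactly when some $\alpha$ has $\sum_i\alpha_i\ge t$ and $|\sigma(\alpha)|^2\le ct$. Such an $\alpha$ is feasible, and one exists for $t=U$. □

In particular, $U\le 2L(u)+c|u|^2$ for every $u$. At $\theta=0$, the minimum of the right-hand side is the estimate used in [18].

**Problem 1.** *Given $S$ and $\theta$, determine $M$ up to a small factor, and find a permutation that certifies the answer.*

**Remark 1 (what counts as a mistake).** For $\theta>0$, a correct sign with insufficient margin counts as a mistake. This fits the model of [18] if the hypothesis outputs a third, always wrong, label when $|w\cdot x|\le\theta$. For $\theta=0$ we have the classical Perceptron, with ties counted as mistakes.

## 3 RELATED WORK

**Upper bounds.** Novikoff [14] treated separable data. Bounds for non-separable data appear in [7, 9, 13], and their dual form is developed in [15]. The cycling theorem [3] implies that the long-run update frequencies on a repeated sample set satisfy $\sigma(\alpha)=0$. It does not say how large an adversary can make them.

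**Lower bounds.** The usual lower bounds, such as those of [10], construct a hard sample set. The closest statement about *arbitrary* sets that we know follows from the analysis of Krauth and Mézard [11]. If Perceptron with $\theta>0$ is repeated until convergence on data of margin $\gamma$, it ends with $|w|\ge\theta/\gamma$. By (1), its number of updates is then within a factor $\rho^2$ of Novikoff's bound $c/\gamma^2$. This argument needs separability and unlimited repetition. We remove both requirements and reduce the factor to $O(\rho)$.

Two ideas that we borrow are classical in the study of vector sums (see [1]). One is to order a zero-sum set by always choosing a vector that has non-positive inner product with the current sum. The other is to remove fractional coefficients through linear dependencies.

**Random orders.** Regret under random orders is studied in [2, 16, 17], with the aim of proving upper bounds. Our Theorem 4 applies the online-to-batch argument of [5] in reverse: a learner with few mistakes would certify that the data are easy. Theorem 5 controls the unseen samples by uniform convergence, as Shamir [16] does for gradient methods.

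**Complexity.** Online gradient descent on a prescribed, repeated sequence can simulate polynomial-space computation [6]. We are not aware of earlier work on the complexity of finding the worst order for Perceptron.

## 4 THE FIRST LOWER BOUND

Our adversary selects a subset $T$ on which *every* maximal run is long. The following lemma tells it what to look for.

**Lemma 2.** *Let $T\subseteq S$ have $m$ samples. Suppose that $u\cdot z\le\tau$ for all $z\in T$, and put $r=\sigma(T)-u$. If a run maximal in $T$ has length $t<m$, then, with $p=t/m$,*
$$\theta m<\tau t+p\,u\cdot r+\frac{|r|^2}{4(1-p)}.$$

*Proof.* Let $w$ and $s$ be the sums of the used and the unused samples of $T$, so that $w+s=u+r$. Put $q=1-p$. Maximality gives $w\cdot s>\theta mq$.

Define $g=qw-ps$ and $a=q^2w+p^2s$. Direct expansion, using $p+q=1$, gives
$$w\cdot s=a\cdot(u+r)-|g|^2,\qquad a=pq(u+r)+(q-p)g.$$
Since $w\cdot u\le\tau mp$ and $s\cdot u\le\tau mq$, we have $a\cdot u\le\tau mpq$. Furthermore,
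$$a\cdot r-|g|^2=pq\,(u\cdot r+|r|^2)+(q-p)\,g\cdot r-|g|^2\le pq\,u\cdot r+\Big(pq+\frac{(q-p)^2}{4}\Big)|r|^2 .$$
The last bracket equals $1/4$. Hence $\theta mq<\tau mpq+pq\,u\cdot r+|r|^2/4$. Divide by $q$. □

Taking $u=\sigma(T)$ yields:

**Corollary 1.** *If $\sigma(T)\cdot z\le\tau$ for all $z\in T$, then the length $t$ of every run maximal in $T$ satisfies $t=|T|$ or $\tau t>\theta|T|$. In particular, $M\ge|T|$ whenever $\sigma(T)=0$.*

A feasible $\alpha$ is fractional, and it controls these inner products only on average. The next algorithm repairs both defects with one potential function.

> **Algorithm A** (input: a feasible $\alpha$ with $A=\sum_i\alpha_i>0$)
>
> 1. set $\kappa=3(1+\theta)/A$ and $\Psi(T)=|\sigma(T)|^2+|T|-\kappa|T|^2$
> 2. find $T\subseteq S$ with $\Psi(T)\le-\theta A$
> 3. **while** some $z\in T$ has $\sigma(T)\cdot z>\kappa|T|$ **do** remove $z$ from $T$
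> 4. **return** any run maximal in $T$

**Theorem 1.** *Let $\theta>0$. Algorithm A returns a run of length at least $A/(3+3/\theta)$. Consequently, every $S$ satisfies*
$$M\le U\le(3+3/\theta)\,M .$$

*Proof.* Put each $z_i$ into $T$ independently with probability $\alpha_i$. Then $\mathbb E|T|=A$, $\mathbb E|T|^2\ge A^2$, and $\mathbb E|\sigma(T)|^2\le|\sigma(\alpha)|^2+A\le(c+1)A$. Therefore
$$\mathbb E\,\Psi(T)\le(c+2)A-3(1+\theta)A=-\theta A,$$
so the set sought at Line 2 exists.

A removal at Line 3 changes $\Psi$ by
$$-2\,\sigma(T)\cdot z+|z|^2-1+\kappa(2|T|-1)<0.$$
Hence the final size $m$ of $T$ obeys $\kappa m^2\ge\theta A$. With $K=3+3/\theta$, this gives $m\ge A/\sqrt K\ge A/K$. By Corollary 1 with $\tau=\kappa m$, the returned run has length $m$ or length greater than $\theta/\kappa=A/K$. □

**Remark 1 (polynomial time).** Definition 2 is a convex program whose feasible region contains $[0,1/n]^n$. It can thus be solved to any fixed relative accuracy in polynomial time. Line 2 can be carried out by conditional expectations, because $\Psi$ is quadratic. As $3+3/\theta<3\rho$, we can find, in deterministic polynomial time, a permutation causing at least $U/(3\rho)\ge M/(3\rho)$ mistakes.

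## 5 A ROUNDING TECHNIQUE

When $M$ is large compared with $d$, rounding costs almost nothing and the constants become exact.

**Lemma 3.** *Let $\alpha\in[0,1]^n$ have sum $A$ and at most $d$ fractional coordinates. These coordinates can be rounded to 0 or 1 so that the resulting set $T$ satisfies*
$$(|T|-A)^2+|\sigma(T)-\sigma(\alpha)|^2\le d/2.$$

*Proof.* Under independent unbiased rounding, the left-hand side has expectation $\sum_i\alpha_i(1-\alpha_i)(1+|z_i|^2)\le d/2$. □

### 5.1 The optimal ratio

**Theorem 2.** *For every $\theta>0$ and every $S$ in $\mathbb R^d$, $\;U\le\rho\,(M+d)$.*

*Proof.* Set $\tau=c/2$. Let $\alpha$ maximize the soft-margin SVM dual $\tau\sum_i\alpha_i-\frac12|\sigma(\alpha)|^2$ over $[0,1]^n$. Write $u=\sigma(\alpha)$ and $A=\sum_i\alpha_i$. By optimality, $u\cdot z_i\le\tau$ whenever $\alpha_i>0$, with equality if $\alpha_i$ is fractional.

Let $\beta$ attain $U$ in Definition 2. First-order optimality of $\alpha$ gives $\sum_i(\beta_i-\alpha_i)(\tau-u\cdot z_i)\le0$. Hence
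$$\tau A\ge\tau U-u\cdot\sigma(\beta)+|u|^2\ge\tau U-\tfrac14|\sigma(\beta)|^2\ge\tau U/2 .$$
With $\lambda=\theta/\tau<1$, this says $\lambda A\ge U/\rho$.

Suppose that the samples with fractional coefficients satisfy a linear dependency. Its coefficients sum to zero, as one sees by taking the inner product with $u$. Moving $\alpha$ along it therefore preserves $u$ and $A$, and we can move until another coordinate becomes integral. So we may assume that at most $d$ coordinates are fractional.

Take $T$ from Lemma 3, and put $m=|T|$ and $r=\sigma(T)-u$. Only fractional coordinates changed, so $u\cdot r=\tau(m-A)$. Let $t$ be the length of a run maximal in $T$.

If $t\ge\lambda m$, then $t\ge\lambda A-|m-A|$. Otherwise $p=t/m<\lambda$, so $1-p>1/(2\tau)$, and Lemma 2 gives
$$t>\lambda m-p(m-A)-\tfrac12|r|^2=\lambda A+(\lambda-p)(m-A)-\tfrac12|r|^2 .$$
In both cases,
$$t\ge\lambda A-|m-A|-\tfrac12|r|^2\ge\lambda A-\tfrac12\big(1+(m-A)^2+|r|^2\big)\ge U/\rho-d.\qquad\square$$

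**Example.** The factor $\rho$ cannot be lowered, even for unit vectors in the plane. Take $\lceil c/\gamma^2\rceil$ copies of each of $(\gamma,b)$ and $(\gamma,-b)$, where $b^2=1-\gamma^2$. Uniform weights show that $U\ge c/\gamma^2$.

After $t$ mistakes, $w=(t\gamma,kb)$ for an integer $k$. A mistake can increase $|k|$ only if $t\gamma^2+|k|b^2\le\theta$. So $|k|\le\theta/b^2+1$ always, and every mistake decreases $|k|$ once $t>\theta/\gamma^2$. Thus $M\le\theta/\gamma^2+\theta/b^2+2$. Now let $\gamma\to0$. □

### 5.2 Ratio one on noisy data

The next result also covers the classical Perceptron. Let $\Delta$ be the largest number of samples whose distances to a single hyperplane through the origin add up to at most $\sqrt d$.

**Theorem 3.** *For every $\theta\ge0$ and every $S$ in $\mathbb R^d$, $\;M\ge L^*-\Delta-\sqrt d$.*

*Proof.* By (3) with $R=0$, $L^*$ is the maximum of $\sum_i\alpha_i$ subject to $\sigma(\alpha)=0$. An optimal vertex of this linear program has at most $d$ fractional coordinates. Lemma 3 then gives $T$ with $|T|\ge L^*-\sqrt d$ and $|\sigma(T)|\le\sqrt d$.

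Consider a run maximal in $T$, with final vector $w$. If it leaves samples of $T$ unused, each of them has $w\cdot z>0$. Their distances to the hyperplane orthogonal to $w$ add up to
$$\frac{w}{|w|}\cdot\big(\sigma(T)-w\big)\le\sqrt d .$$
So at most $\Delta$ samples are unused. □

**Corollary 2.** *Fix $d$ and $\theta\ge0$. Let $\mathcal D$ be a distribution on the unit ball that gives zero mass to every hyperplane through the origin. Let $S_n$ be sample sets of size $n$ whose empirical distributions converge weakly to $\mathcal D$. Then*
$$\frac{M(S_n)}{n}\ \longrightarrow\ \Lambda:=\inf_u\ \mathbb E_{z\sim\mathcal D}\,(1-u\cdot z)_+ .$$

*Proof.* We use the fact that the empirical means of a continuous function of $(u,z)$ converge uniformly over compact sets of $u$. By (2), $M\le L(u)+|u|\sqrt{cn}$ for each $u$. So $\limsup M/n\le\Lambda$, and we may assume $\Lambda>0$.

Every unit vector $u$ then has $\mathbb E(-u\cdot z)_+>0$. Otherwise $u\cdot z>0$ almost surely, and scaling $u$ gives $\Lambda=0$. By compactness, there is $\eta>0$ with $L(u)\ge\eta n|u|$ for all $u$ and all large $n$. As $L(0)=n$, the minimizers of $L$ stay bounded. Hence $\liminf L^*/n\ge\Lambda$.

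Finally, for every $\delta>0$,
$$\Delta\le\frac{\sqrt d}{\delta}+\max_{|u|=1}\sum_i\Big(1-\frac{|u\cdot z_i|}{\delta}\Big)_+ .$$
As $\delta\downarrow0$, the expectation $\mathbb E(1-|u\cdot z|/\delta)_+$ decreases to 0, uniformly over unit $u$ by Dini's theorem. Thus $\Delta/n\to0$, and Theorem 3 completes the proof. □

**Remark 1 (dependent samples).** The convergence hypothesis holds almost surely for any stationary ergodic source with marginal $\mathcal D$. For such sources, the error guarantee $M/n$ of [18] converges to exactly the minimum hinge risk.

**Remark 2 (duplication).** Algorithm II of [18] works on the multi-set $\phi S$ with $\phi$ copies of each sample. For every rational $S$ and every $\theta\ge0$, we have $M(\phi S)/\phi\to L^*$. The upper bound follows from (2). For the lower bound, let $q$ be a common denominator of an optimal vertex $\alpha$ in the proof of Theorem 3. Take $q\lfloor\phi/q\rfloor\alpha_i$ copies of each $z_i$. They sum to zero, so Corollary 1 applies.

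**Example.** At $\theta=0$, the term $\Delta$ is necessary and Theorem 1 has no analogue. Let $Q$ be the Laplacian of a cycle of even length $n\ge6$, and let $J$ be the all-ones matrix. For small $\epsilon>0$, the matrix $Q-\epsilon(nI-J)$ is positive semidefinite with zero row sums. It is therefore the Gram matrix of vectors $q_1,\dots,q_n\in\mathbb R^n$ that sum to zero. Neighbors have inner product $\epsilon-1$, and other pairs have inner product $\epsilon$.

Fix $0<\delta<\epsilon/2$. Let $z_i=q_i/2$ for even $i$, and $z_i=\delta q_i/2$ for odd $i$. Weights $\delta$ on the even samples and 1 on the odd ones show that $U\ge L^*\ge n/2$.

Once a run contains an even sample, every other even sample has $w\cdot z\ge(\epsilon-2\delta)/4>0$. An odd sample can join a run only as its first element or as a neighbor of its even element. Hence $M\le4$. □

## 6 RANDOM PERMUTATIONS

We now show that for $\theta>0$ an adversary loses only a constant factor by shuffling. Throughout this section, $T$ is the set of samples in a longest run. So $|T|=M$, and $|\sigma(T)|^2\le cM$ by (1).

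Draw $\Pi$ uniformly. Rename the samples of $T$ as $z_1,\dots,z_M$ in order of arrival, and let $w_j$ be Perceptron's vector just before $z_j$ arrives. Let $\mathcal F_j$ record $z_1,\dots,z_{j-1}$ and the positions of all samples outside $T$. Given $\mathcal F_j$, the vector $w_j$ is fixed, and $z_j$ is uniform over the rest of $T$. Writing $\ell_w(z)=(\theta-w\cdot z)_+$, we get from (1) that
$$|w_j|^2\le cM_\Pi,\qquad\sum_j\ell_{w_j}(z_j)\le cM_\Pi/2.\tag{4}$$

### 6.1 A bound in expectation

**Theorem 4.** *For every $\theta>0$ and every $S$, $\;M\le10\rho^2\,\overline M$.*

*Proof.* The vector $\mu_j=\mathbb E[z_j\mid\mathcal F_j]$ is the mean of $k=M-j+1$ samples drawn from $T$ without replacement. Hence $\mathbb E|\mu_j|^2\le c/M+1/k$. By (4) and Cauchy–Schwarz,
$$\theta M-\frac{c\overline M}{2}\le\sum_j\mathbb E[w_j\cdot\mu_j]\le\sqrt{c\overline M}\,\sum_{k=1}^M\Big(\sqrt{\frac cM}+\frac1{\sqrt k}\Big)\le3c\sqrt{M\overline M}.$$
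So $x=(M/\overline M)^{1/2}$ satisfies $x^2\le3\rho x+\rho/2$. This gives $x\le3\rho+1/6<\sqrt{10}\,\rho$, as $\rho>2$. □

**Example.** The square is necessary. Let $\theta\le1/4$ and $k=\lfloor1/(16\theta^2)\rfloor$, and take orthonormal vectors $f,e_0,\dots,e_k$. The samples $2\theta f+\frac12(e_j-e_{j-1})$, for $j=1,\dots,k$, form a run, because the inner product at step $j\ge2$ is $4\theta^2(j-1)-\frac14\le0$.

Add $k^2$ copies of $f$. A permutation starting with $f$ causes one mistake. The other permutations have total probability at most $1/k$ and cause at most $k+1$ mistakes. Thus $\overline M\le2$, while $M\ge k=\Omega(\rho^2)$. □

### 6.2 Almost all permutations

We use two facts from [4, Theorems 6.10 and 11.6].

- *Concentration.* If $Z$ is a convex $B$-Lipschitz function of independent $[0,1]$-valued variables, then $\Pr[Z>\mathbb EZ+y]\le e^{-y^2/(2B^2)}$ for $y>0$.
- *Contraction.* If $\psi$ is 1-Lipschitz with $\psi(0)=0$, and the $\epsilon_i$ are independent uniform signs, then $\mathbb E\sup_a\sum_i\epsilon_i\psi(a_i)\le\mathbb E\sup_a\sum_i\epsilon_ia_i$ over any bounded set of vectors $a$.

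**Theorem 5.** *For every $\theta>0$ and every $S$,*
$$\Pr_\Pi\Big[M_\Pi\le\frac{M}{256\rho^2}\Big]\le3e^{-\sqrt M/32}.$$

*Proof.* The claim is trivial for $M<256$, so assume $M\ge256$. Set
$$K=\frac M{256\rho^2},\qquad W=\sqrt{cK}=\frac\theta{16}\sqrt{\frac Mc},\qquad b=\frac{\theta\sqrt M}8\ge\theta+W.$$
Generate $\Pi$ by giving the samples independent uniform arrival times in $[0,1]$. Let $\chi_z=1$ if $z$ arrives after time $1/2$ (it is *late*), and $\chi_z=0$ otherwise (it is *early*).

*Step 1: no short vector fits the late samples.* If $|w|\le W$, then $0\le\ell_w\le b$, and
$$\sum_{z\in T}\ell_w(z)\ge\theta M-W|\sigma(T)|\ge\theta M/2.$$
Choose $a_w\in(0,1]$ so that $a_w\ell_w$ sums to exactly $\theta M/2$ over $T$. Define
$$Z=\sup_{|w|\le W}\ \sum_{z\in T}\big(\tfrac12-\chi_z\big)\,a_w\ell_w(z).$$
This is a convex function of $\chi$, with squared Lipschitz constant at most $b\theta M/2$. With $\epsilon_z=1-2\chi_z$,
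$$2Z\le\theta\Big|\sum_{z\in T}\epsilon_z\Big|+\sup_{|w|\le W}\sum_{z\in T}\epsilon_z\big(\ell_w(z)-\theta\big).$$
Here we could drop $a_w\le1$ because both terms on the right are non-negative. Contraction gives $\mathbb EZ\le\frac12(\theta+W)\sqrt M\le\theta M/16$. Concentration then gives $Z\le\theta M/8$, except with probability $e^{-\theta M/(256b)}=e^{-\sqrt M/32}$. In that case,
$$\sum_{\text{late }z\in T}\ell_w(z)\ge\frac{\theta M}4-Z\ge\frac{\theta M}8\quad\text{for all }|w|\le W.\tag{5}$$

*Step 2: many samples are early.* By Hoeffding's inequality, at least $M/4$ samples of $T$ are early, except with probability $e^{-M/8}$.

*Step 3: the early samples produce a large deficit.* Let $\xi_j=\ell_{w_j}(z_j)$ if $|w_j|\le W$, and $\xi_j=0$ otherwise. Put $\bar\xi_j=\mathbb E[\xi_j\mid\mathcal F_j]$ and
$$Y=\frac1b\sum_j\big(\tfrac12\bar\xi_j-\xi_j\big).$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, successive conditioning gives $\mathbb Ee^Y\le1$.

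Suppose that $M_\Pi\le K$ and that the conclusions of Steps 1 and 2 hold. By (4), every $|w_j|\le W$, and $\sum_j\xi_j\le cK/2\le\theta M/1024$. When an early $z_j$ arrives, all late samples are still unseen, so (5) gives $\bar\xi_j\ge\theta/8$. Therefore
$$Y\ge\frac1b\Big(\frac{\theta M}{64}-\frac{\theta M}{1024}\Big)\ge\frac{\sqrt M}{16}.$$
By Markov's inequality, this has probability at most $e^{-\sqrt M/16}$. Adding the three probabilities proves the theorem. □

**Example.** The exponent $\sqrt M$ is optimal, already on the line. Fix $\theta>0$, $\epsilon\in(0,1)$, and an integer $a\ge\theta/\epsilon$. Take $ak$ copies of $-1$ and $ak^2$ copies of $1/k$. They sum to zero, so $M=n$ by Corollary 1.

For large $k$, all copies of $-1$ fall in the last $\epsilon n$ positions with probability at least $(\epsilon/2)^{ak}=e^{-O(\sqrt M)}$. When they do, $M_\Pi\le\theta k^2+1+\epsilon n\le2\epsilon M+1$. □

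## 7 HARDNESS AND A WAY AROUND IT

### 7.1 No efficient estimate is much better

We rely on two published results. For every $\epsilon>0$, approximating the independence number of an $n$-vertex graph within $n^{1-\epsilon}$ is NP-hard [19]. For all large $k$, unless NP $\subseteq$ BPP, no polynomial-time algorithm approximates within $k/13$ the largest number of disjoint members in a family of $k$-element sets [12].

**Theorem 6.** *The following hold even for linearly separable $S$.*

*(a) For $\theta=0$ and every $\epsilon>0$, approximating $M$ within $n^{1-\epsilon}$ is NP-hard.*

*(b) For every sufficiently small $\theta>0$, no polynomial-time algorithm approximates $M$ within $\rho/14$, unless NP $\subseteq$ BPP.*

*Proof.* Consider a family of non-empty sets of size at most $k$, where $\theta<1/k$. Choose a rational $s>0$ with $\theta<s^2\le1/k$, and represent each set by $s$ times its indicator vector. The all-ones vector separates these samples. Two samples have inner product 0 if their sets are disjoint, and more than $\theta$ otherwise. The runs are therefore exactly the sequences of pairwise disjoint sets.

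For (a), give each vertex of a graph the set consisting of itself and its incident edges. Then $M$ is the independence number. For (b), take $k=\lceil1/\theta\rceil-1$, so that $k/13\ge\rho/14$ for small $\theta$. □

Together with Theorem 1, part (b) shows that, as $\theta\to0$, the hinge bound has the best approximation ratio of any efficiently computable estimate of $M$, up to an absolute constant.

### 7.2 Conversion without the worst permutation

Unlike $M$, the average $\overline M$ can be estimated by shuffling the data. It also suffices for online-to-batch conversion. Here the learner may be *any* deterministic online algorithm whose hypothesis depends only on its sequence of past mistakes. We use a form of Gallant's pocket method [8].

> **Algorithm B**
>
> 1. feed a uniformly random permutation of $S$ to the learner
> 2. **return** the hypothesis with the fewest errors on $S$ among those the learner held

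**Theorem 7.** *In expectation, the output of Algorithm B errs on at most $\frac e{e-1}\overline M$ samples of $S$. The constant cannot be reduced.*

*Proof.* Give the samples independent uniform arrival times in $[0,1]$. Let $a_z(t)$ be the probability that the hypothesis held at time $t$ errs on $z$, in the execution from which $z$ is omitted. In the real execution, $z$ causes a mistake by time $t$ with probability $\int_0^ta_z$. So $F(t)=\sum_z\int_0^ta_z$ satisfies $F(0)=0$ and $F(1)=\overline M$.

Unless $z$ has caused a mistake by time $t$, the two executions hold the same hypothesis at time $t$. Hence the real hypothesis at time $t$ has at most $F'(t)+F(t)$ errors in expectation. If $X$ is the number of errors of the output, then
$$(e-1)\,\mathbb EX\le\int_0^1e^t\big(F'(t)+F(t)\big)\,dt=e\overline M .$$

For tightness, let $S$ consist of disjoint blocks $E_0,\dots,E_m$ of distinct instances, with $|E_j|=m-j$. After $j$ mistakes, the learner errs exactly on those $j$ samples and on $E_j$. Then $X=m$ always.

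Read the arrival times modulo 1. The waits between mistakes become independent, and the wait after $j$ mistakes is the minimum of $m-j$ uniform variables. It has mean $1/(m-j+1)$ and variance at most the square of its mean. By Chebyshev's inequality, for fixed $\beta<1$ the sum of the first $\lfloor\beta m\rfloor$ waits tends in probability to $\ln\frac1{1-\beta}$. The pass ends when the sum reaches 1, so $\overline M/m\to1-1/e$. □

**Remark 1 (comparison).** Returning the better of Algorithm B and Algorithm I of [18] gives at most $\min\{M,\frac e{e-1}\overline M\}$ errors in expectation. The second term can be much smaller. For instance, the example of Section 6.1 has $M\ge k$ and $\overline M\le2$, and this remains true when the classical Perceptron is run on the same samples.

## 8 CONCLUSIONS

For Perceptron with a fixed positive threshold, three quantities agree up to constants on every sample set: the hinge bound, the number of mistakes on the worst permutation, and the number on almost any permutation. At threshold zero the agreement can fail completely and the WP mistake bound is inapproximable. Its rate on representative samples from a distribution with a density is still exactly the minimum hinge risk.

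Two questions remain. We have placed the best dimension-free value of $U/M$ between $2+1/\theta$ and $3+3/\theta$, and we do not know whether the term $d$ in Theorem 2 can be dropped. Our hardness result also leaves open the complexity of computing $M$ at large thresholds, including $\theta=1$.
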